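\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cov}{\mathsf{cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pfso}{\textsf{P$\mathcal{F}$SO}}

\begin{document}

\title{Tight Oracle Bounds for Priority Supplier with Outliers:\\ The Limits of Contact Forests and Contact DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Priority $\cF$-Supplier with Outliers} each client $v$ has a radius $r_v$. We must open a set of facilities from a down-closed family $\cF$ so that $m$ clients $v$ are served within distance $\alpha r_v$, with $\alpha$ as small as possible. Known algorithms reduce this problem to optimizing over $\cF$ on a \emph{contact DAG}, with ratio $9$ for matroids, or on a \emph{contact forest}, with ratio $17$ for knapsacks. Chekuri and Song also use forests for a $17$-approximation of Priority Colorful $k$-Supplier with $c$ colors and $k+2c-1$ centers, and ask whether $17$ can be improved.

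We find the exact limits of both reductions for general $\cF$. If $\cF$ is accessed through an oracle that maximizes laminar coverage functions, the best ratio attainable with polynomially many queries is $7+4\sqrt3\approx 13.93$. If the oracle maximizes every monotone gross substitutes function, which includes path packing on DAGs, the best ratio is $9$. The lower bounds hold on tree metrics, for randomized algorithms with subexponentially many queries, and with any constant factor more outliers. For each $\alpha<7+4\sqrt3$ we also construct constraints, together with relaxations of them, for which a $(7+4\sqrt3)$-pseudo-approximation takes polynomial time and an $\alpha$-pseudo-approximation is NP-hard.

The matching algorithm improves $17$ to $7+4\sqrt3$ for the knapsack and colorful problems, the latter with $k+c-1$ centers. Our lower bounds do not apply to algorithms tailored to a cardinality, knapsack or matroid constraint.
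\end{abstract}

\section{Introduction}
The $k$-Supplier problem asks for $k$ facilities that minimize the largest distance from a client to an open facility. Its approximation threshold is $3$ unless $P=NP$ \cite{HS86}. Plesn\'ik \cite{Ple87} introduced \emph{priorities}, under which the distance of a client $v$ is measured in units of its own radius $r_v$. With \emph{outliers}, only $m$ clients need to be served. One can also replace the bound $k$ by a down-closed family $\cF$ of feasible sets.

Neither priorities nor outliers alone raise the factor $3$. Chakrabarty and Negahbani \cite{CN19} proved a dichotomy for outliers. If one can optimize over $\cF$ under a partition constraint then there is a $3$-approximation, and otherwise there is no approximation at all. Bajpai, Chakrabarty, Chekuri and Negahbani \cite{BCCN21} obtained the factor $3$ from a similar subroutine for priorities without outliers.

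The known ratios are larger when both features are present. The framework of \cite{BCCN21} picks representative clients, records how their balls meet in a \emph{contact DAG}, and packs paths in it. This gives a $9$-approximation for cardinality and matroid constraints. Chekuri and Song \cite{CS24} reached $1+3\sqrt3$ for the cardinality constraint, by an idea that they note does not carry over to matroids. For a knapsack constraint the DAG is thinned to a \emph{contact forest}. The ratio claimed for this in \cite{BCCN21} was $14$, which \cite{CS24} corrected to $17$. The forest is also behind the $17$-approximation with $k+2c-1$ centers in \cite{CS24} for Priority Colorful $k$-Supplier, where each of $c$ client colors has its own coverage requirement.

Chekuri and Song ask whether $9$ and $17$ can be improved. The only lower bound they record is the factor $3$ of $k$-Supplier, and we know of no larger one for a version that has a constant-factor approximation (see also \cite{AVZ22}).

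\paragraph{Results and ideas:}
We determine what each of the two reductions can achieve for general $\cF$. A \emph{forest oracle} maximizes over $\cF$ the weight of the members of a laminar family that are hit. A \emph{substitutes oracle} maximizes over $\cF$ any monotone gross substitutes function. Path packing is a query of the second kind, for any DAG.

Our main result (Theorem~\ref{thm:oracle}) concerns algorithms that work for every down-closed $\cF$ and see it only through the oracle. They need exponentially many queries to beat $7+4\sqrt3$ with a forest oracle, and to beat $9$ with a substitutes oracle. The queries may be adaptive and unrelated to the metric, and other computation is free. Both ratios are attained (Theorems~\ref{thm:nine} and~\ref{thm:dichotomy}). So the constant $9$ of \cite{BCCN21} is optimal for such reductions, and none of them can match the ratio $1+3\sqrt3$ of \cite{CS24}.

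The forest oracle is the weakest subroutine that suffices, because any constant-factor approximation implements it for polynomially bounded weights. This gives a priority version of the dichotomy of \cite{CN19}, with $7+4\sqrt3$ in place of $3$. The dichotomy also holds for pseudo-approximations, whose output comes from a relaxation of $\cF$. In that form its constant is optimal unless $P=NP$, with no restriction on the algorithm (Theorem~\ref{thm:np}).

The hard families are built for the purpose. They imply no hardness for the knapsack, matroid or colorful problems themselves. For the knapsack and colorful problems our algorithm improves the ratio to $7+4\sqrt3<14$ (Theorem~\ref{thm:apps}).

The lower bounds start from a tree in which every client touches smaller clients of many scales. The smallest of these cannot share the cluster of the large client. It needs its own, and this stretches the large cluster. The next smallest client then cannot share the stretched cluster either, and so on. Below the critical ratio the stretching never stabilizes. We then hide a random solution in many copies of the tree, with weights chosen so that every query is almost surely answered by a useless set. Table~\ref{tbl} lists the results.

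\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Problem} & \textbf{Prior} & \textbf{This paper}\\
\hline
General $\cF$, forest oracle & $17$ for knapsacks \cite{CS24} & $7+4\sqrt3$, tight\\
\hline
General $\cF$, substitutes oracle & $9$ for matroids \cite{BCCN21} & $9$ is tight\\
\hline
Priority Knapsack Supplier with Outliers & $17$ \cite{CS24} & $7+4\sqrt3$\\
\hline
Priority Colorful $k$-Supplier & $(17,\,k+2c-1)$ \cite{CS24} & $(7+4\sqrt3,\,k+c-1)$\\
\hline
\end{tabular}
\caption{Approximation ratios. A pair gives the ratio and the number of centers.}
\label{tbl}
\end{table}

\paragraph{Organization:}
Section~\ref{sec:prelim} defines the problem, the oracles and our filter. Section~\ref{sec:upper} gives the forest algorithm and its applications. Section~\ref{sec:trees} builds the hard trees, and Section~\ref{sec:lower} derives the lower bounds from them. Section~\ref{sec:concl} lists open problems.

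\section{Preliminaries}
\label{sec:prelim}

We work with a metric space $(F\cup C,d)$ of facilities and clients, and radii $r:C\to\mathbb{R}_{>0}$. Several clients may occupy one point. For a ratio $\alpha\ge1$ that will be clear from context, let
\[
F_v=\{f\in F: d(f,v)\le r_v\},\qquad B_v=\{f\in F: d(f,v)\le\alpha r_v\}.
\]
A set $S\subseteq F$ \emph{covers} $v$ if it meets $F_v$, and \emph{$\alpha$-covers} $v$ if it meets $B_v$.

\begin{definition}[Priority $\cF$-Supplier with Outliers (\pfso)]
Given the metric, the radii, an integer $m$ and a down-closed family $\cF\subseteq 2^F$, minimize $\alpha$ such that some $S\in\cF$ $\alpha$-covers at least $m$ clients.
\end{definition}

By guessing the optimum and scaling the radii, we may use the following form. An \emph{$\alpha$-approximation} either returns a member of $\cF$ that $\alpha$-covers $m$ clients, or correctly reports that no member of $\cF$ covers $m$ clients. Given a relaxation $\cF'\supseteq\cF$, an \emph{$\alpha$-pseudo-approximation} is the same except that it may return a member of $\cF'$. Allowing extra centers is an example. Our algorithms first discard the clients with $F_v=\emptyset$.

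\begin{definition}[Valuations and oracles]
A \emph{laminar valuation} is a function $g(S)=\sum_{L\in\cL:\,L\cap S\ne\emptyset}\lambda(L)$, where $\cL\subseteq2^F$ is laminar and $\lambda\ge0$. A \emph{substitutes valuation} is a nondecreasing gross substitutes (equivalently, M$^\natural$-concave) function $g:2^F\to\mathbb{R}$. A \emph{forest oracle} takes a laminar valuation and returns a member of $\cF$ that maximizes it. A \emph{substitutes oracle} does the same for substitutes valuations.
\end{definition}

Substitutes valuations are submodular. They include the laminar valuations, and more generally the largest profit of a flow in a network where each $f\in S$ may supply one unit \cite{Mur03}. Our lower bound uses only monotonicity, submodularity and the following exchange property.

\begin{theorem}[{Murota \cite[Theorem 2]{Mur18}}]
\label{thm:murota}
Let $g$ be M$^\natural$-concave, let $S,S'\subseteq F$, and let $U\subseteq S\setminus S'$. Then there is $Y\subseteq S'\setminus S$ with $|Y|\le|U|$ and
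\[
g(S)+g(S')\le g\big((S\setminus U)\cup Y\big)+g\big((S'\setminus Y)\cup U\big).
\]
\end{theorem}

Algorithm~\ref{alg:filter} scans the clients by fractional coverage, as in \cite{CGK20,CN19}. Unlike the filters of \cite{BCCN21,CS24}, it does not round the radii into classes. It reserves a ball of radius $\gamma r_u$ for each representative $u$, and lets a client follow $u$ whenever all of that ball is close enough.

\begin{algorithm}[ht]
\caption{Filter without radius classes}
\label{alg:filter}
\begin{algorithmic}[1]
\Require Metric, radii, $\cov\in[0,1]^C$, and parameters $\alpha\ge\gamma\ge1$
\State $R\gets\emptyset$
\For{$v\in C$ in nonincreasing order of $\cov(v)$}
\If{some $u\in R$ has $d(u,v)+\gamma r_u\le\alpha r_v$}
\State add $v$ to $D(u)$ for one such $u$
\Else
\State add $v$ to $R$ and set $D(v)\gets\{v\}$
\EndIf
\EndFor
\Ensure $R$ and the partition $\{D(u):u\in R\}$ of $C$
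\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:filter}
(a) If $v\in D(u)$, then $\cov(u)\ge\cov(v)$, and every facility within $\gamma r_u$ of $u$ lies in $B_v$.\\
(b) If $u,w\in R$ are distinct and $r_w\le r_u$, then $d(u,w)>\alpha r_w-\gamma r_u$.
\end{lemma}

\begin{proof}
Part (a) follows from the scanning order and the triangle inequality. If $w$ was scanned after $u$, then (b) is the test that $w$ failed. Otherwise $d(u,w)>\alpha r_u-\gamma r_w\ge\alpha r_w-\gamma r_u$.
\end{proof}

We say that a valuation $g$ \emph{fits} the output of the filter if, for every $S\subseteq F$,
\[
\sum_{u\in R:\ S\cap F_u\neq\emptyset}|D(u)|\ \le\ g(S)\ \le\ |\{v\in C: S\cap B_v\ne\emptyset\}|.
\]
The next lemma is the round-or-cut argument of \cite{CN19}.

\begin{lemma}
\label{lem:roc}
Suppose that for every $\cov$ we can build a fitting valuation $g$ and find $S\in\cF'$ with $g(S)\ge\max_{\cF}g$. Then polynomially many such steps give an $\alpha$-pseudo-approximation.
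\end{lemma}

\begin{proof}
Run the ellipsoid method on the convex hull of the $0/1$ coverage vectors of those members of $\cF$ that cover at least $m$ clients. A point that violates $\cov\in[0,1]^C$ or $\sum_v\cov(v)\ge m$ is separated directly. For any other point, compute $g$ and $S$. If $g(S)\ge m$, return $S$. Otherwise $\sum_{u\in R}|D(u)|\cov(u)\le m-1$ is valid for the polytope, and the current point violates it by Lemma~\ref{lem:filter}(a). After polynomially many steps we have returned a set or shown that the polytope is empty.
\end{proof}

As a first use of the filter, we recover the contact DAG bound of \cite{BCCN21} for general $\cF$.

\begin{theorem}
\label{thm:nine}
With a substitutes oracle, \pfso{} has a polynomial-time $9$-approximation.
\end{theorem}

\begin{proof}
Take $\alpha=9$ and $\gamma=3$. Suppose that distinct $u,w\in R$ have $F_u\cap F_w\ne\emptyset$ and $r_w\le r_u$. Then $9r_w-3r_u<r_u+r_w$, so $r_w<r_u/2$. Draw an arc from $u$ to $w$ for each such pair.

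Let each $f\in S$ choose at most one directed path, ending at some $w$ with $f\in F_w$. Let $g(S)$ be the largest possible sum of $|D(u)|$ over the union of the chosen paths. This is the profit of a flow, so $g$ is a substitutes valuation.

The representatives covered by one facility form a path, which gives the lower bound on $g$. If $u$ lies on the path of $f$, then $d(u,f)\le r_u+2(r_u/2+r_u/4+\cdots)=3r_u$. With Lemma~\ref{lem:filter}(a) this gives the upper bound. So $g$ fits, and Lemma~\ref{lem:roc} applies with $\cF'=\cF$.
\end{proof}

\section{Priority $\cF$-Supplier with Outliers}
\label{sec:upper}

In this section $\alpha=7+4\sqrt3$ and $\gamma=1+2/\sqrt3$. These values satisfy
\[
\frac{1+\gamma}{\alpha-\gamma}=2-\sqrt3\qquad\text{and}\qquad 1+2\gamma(2-\sqrt3)=\gamma .
\]

\begin{lemma}
\label{lem:forest}
Given the output of Algorithm~\ref{alg:filter}, we can find in polynomial time a laminar family $\{L_u:u\in R\}$ such that $F_u\subseteq L_u\subseteq B_v$ for all $u\in R$ and $v\in D(u)$.
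\end{lemma}

\begin{proof}
Scan $R$ by nondecreasing radius. Let $L_u$ be the union of $F_u$ and all earlier sets $L_w$ that meet $F_u$. Suppose that an earlier set $L$ meets $L_u$ but not $F_u$. Then $L$ meets an absorbed set $L_w$ and does not contain it, so $L\subseteq L_w\subseteq L_u$. Hence the family stays laminar.

We show by induction that $L_u$ lies within distance $\gamma r_u$ of $u$. If $L_w$ is absorbed, then $d(u,w)\le r_u+\gamma r_w$, and Lemma~\ref{lem:filter}(b) gives $r_w<(2-\sqrt3)r_u$. So every facility of $L_w$ is within $r_u+2\gamma r_w\le\gamma r_u$ of $u$. Now apply Lemma~\ref{lem:filter}(a).
\end{proof}

The \emph{forest problem} for a pair $\cF\subseteq\cF'$ is the following. Given a laminar valuation $g$ with integer weights in unary, find $S\in\cF'$ with $g(S)\ge\max_\cF g$.

\begin{theorem}
\label{thm:dichotomy}
With a forest oracle, \pfso{} has a polynomial-time $(7+4\sqrt3)$-approximation. Moreover, for every class of pairs $\cF\subseteq\cF'$ the following are equivalent:\\
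(a) The forest problem is solvable in polynomial time.\\
(b) \pfso{} has a polynomial-time $(7+4\sqrt3)$-pseudo-approximation.\\
(c) \pfso{} has a polynomial-time $\rho$-pseudo-approximation for some constant $\rho$.
\end{theorem}

\begin{proof}
Giving each $L_u$ the weight $|D(u)|$ defines a laminar valuation, which fits by Lemma~\ref{lem:forest}. Lemma~\ref{lem:roc} then proves the first statement, and that (a) implies (b). Clearly (b) implies (c).

Assume (c), with $\rho$ an integer, and let $(\cL,\lambda)$ be given. Add $F$ to $\cL$ with weight $0$ if it is missing. For each nonempty $L\in\cL$, create a point joined to every facility of $L$ by an edge of length $\rho^{|L|}$. Place $\lambda(L)$ clients of radius $\rho^{|L|}$ there, and use shortest-path distances.

A path from this point to a facility outside $L$ passes through the point of a proper superset of $L$, so its length exceeds $\rho\cdot\rho^{|L|}$. Thus every $S$ covers exactly $g(S)$ clients, and $\rho$-covers no others. Trying all values of $m$ solves the forest problem.
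\end{proof}

In \emph{Priority Knapsack Supplier with Outliers}, $\cF$ consists of the sets whose total facility weight is within a budget. In \emph{Priority Colorful $k$-Supplier}, $C$ is partitioned into $C_1,\dots,C_c$, and $k$ facilities must serve $m_i$ clients of each $C_i$.

\begin{theorem}
\label{thm:apps}
Priority Knapsack Supplier with Outliers has a polynomial-time $(7+4\sqrt3)$-approximation. So does Priority Colorful $k$-Supplier, if $k+c-1$ centers may be opened.
\end{theorem}

\begin{proof}
For a knapsack, the forest problem is solved by dynamic programming, as in \cite{BCCN21}. Add $F$ and all singletons to $\cL$. For each $L$ and each value, store the lightest nonempty subset of $L$ that collects this value from the members of $\cL$ inside $L$. The table of $L$ is obtained by merging the tables of its children one at a time.

For the colorful problem we count tight constraints, as in \cite{BIPV19,CS24}. Use linear programming to find $x\in\mathbb{R}^F_{\ge0}$ with $x(F)\le k$ such that $\cov(v)=\min(1,x(F_v))$ sums to at least $m_i$ on each $C_i$. If there is none, the instance is infeasible. Apply Lemma~\ref{lem:forest} and put
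\[
G_i(y)=\sum_{u\in R}|D(u)\cap C_i|\cdot\min(1,y(L_u)).
\]
By Lemma~\ref{lem:filter}(a), $G_i(x)\ge m_i$. For each $u$ impose $y(L_u)\le1$ or $y(L_u)\ge1$, choosing one that $x$ satisfies. This makes every $G_i$ linear. Add the constraints $y\ge0$, $y(F)\le k$, and $G_i(y)\ge m_i$ for $i\ge2$. Let $y$ be a vertex that maximizes $G_1$, and open its support $S$. Since $S$ meets every $L_u$ with $y(L_u)>0$, it $\alpha$-covers at least $G_i(y)\ge m_i$ clients of each color.

The size of $S$ is the rank of the tight constraints restricted to $S$. Nested sets with $y(L_u)=1$ have the same intersection with $S$. So these constraints reduce to $t\le k$ disjoint subsets of $S$, and $|S|\le t+c$. If $t=k$, the subsets partition $S$, and the row of $y(F)\le k$ is the sum of their rows. In either case $|S|\le k+c-1$.
\end{proof}

\section{Hard Trees}
\label{sec:trees}

We treat two cases together. Let $\alpha^*=7+4\sqrt3$ in the \emph{forest case} and $\alpha^*=9$ in the \emph{substitutes case}. Fix $1\le\alpha<\alpha^*$ and a rational $\eta\in(0,1/14)$ with $(1+\eta)\alpha<\alpha^*$.

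\subsection{The Construction}

Clients have levels $0,1,2,\dots$. Level $0$ has radius $r_0=1/14$, and level $i\ge1$ has radius $r_i=(1+\eta)^i$. We define an integer $\kappa(i)$ and lengths $a_i,b_i,s_i$ recursively, starting from $\kappa(0)=-1$ and $s_{-1}=0$. For $i\ge1$, let $\kappa(i)$ be the largest integer below $i$ such that
\begin{equation}
\label{eq:far}
\alpha r_\ell<a_\ell+2r_i+s_{\ell-1}\qquad\text{for all }0\le\ell\le\kappa(i).
\end{equation}
For $i\ge0$ let
\[
b_i=r_i+s_{\kappa(i)},\qquad
a_i=\begin{cases}b_i&\text{in the forest case,}\\ r_i&\text{in the substitutes case,}\end{cases}
\qquad s_i=a_i+b_i .
\]
Since $\alpha r_0<1$, we have $\kappa(i)\ge0$ for $i\ge1$. As $r_i$ increases to infinity, $\kappa(i)$ is nondecreasing and unbounded. By induction, $a_i$, $b_i$ and $s_i$ are increasing. We also have
\begin{equation}
\label{eq:span}
a_i+r_i+s_{\min(j-1,\kappa(i))}\ \ge\ s_{j-1}\qquad\text{whenever } i\ge j\ge0 .
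\end{equation}
This is trivial if $\kappa(i)\ge j-1$, and otherwise the left side equals $s_i$.

Both constants come from the next lemma.

\begin{lemma}
\label{lem:growth}
Some level $i^*$ has $b_{i^*}>\alpha r_{i^*}$.
\end{lemma}

\begin{proof}
Suppose not. Then $\gamma:=\liminf b_i/r_i$ lies in $[1,\alpha]$. Let $\tau=\liminf a_i/r_i$, which is $\gamma$ in the forest case and $1$ in the substitutes case. Pass to a subsequence on which $b_i/r_i\to\gamma$ and $r_{\kappa(i)}/r_i$ converges to some $\mu$. The definition of $b_i$ gives
\[
\gamma\ge1+(\tau+\gamma)\mu .
\]
In particular $\mu\le\frac{\gamma-1}{\gamma+1}\le\frac{13}{15}<\frac1{1+\eta}$, so $1\le\kappa(i)<i-1$ for all large $i$ in the subsequence. For such $i$, inequality \eqref{eq:far} must fail at $\ell=\kappa(i)+1$. Hence
\[
(1+\eta)\alpha\, r_{\kappa(i)}\ \ge\ a_{\kappa(i)}+2r_i+s_{\kappa(i)} .
\]
Dividing by $r_i$ and taking limits gives $(1+\eta)\alpha\mu\ge2+(2\tau+\gamma)\mu$. So $\mu>0$ and $\gamma>1$, and
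\[
(1+\eta)\alpha\ \ge\ 2\tau+\gamma+\frac{2(\tau+\gamma)}{\gamma-1}.
\]
For $\tau=\gamma$ the right side is $7+3(\gamma-1)+\frac4{\gamma-1}\ge7+4\sqrt3$. For $\tau=1$ it is $5+(\gamma-1)+\frac4{\gamma-1}\ge9$. This contradicts the choice of $\eta$.
\end{proof}

\begin{definition}[Hard tree]
The edge-weighted tree $H_i$ has a \emph{root} client of level $i$ and two special facilities, its \emph{tip} and its \emph{end}. In $H_0$ the root is joined to the tip and to the end by edges of length $r_0$. For $i\ge1$ we take a new root and join it, by edges of length $r_i$, to the tips of the following trees.
\begin{itemize}
\item \emph{Forest case.} There are two copies of $H_\ell$ for each $0\le\ell\le\kappa(i)$. The tip and the end of $H_i$ are the ends of the two copies of $H_{\kappa(i)}$.
\item \emph{Substitutes case.} There is one copy of $H_\ell$ for each $0\le\ell\le\kappa(i)$. The end of $H_i$ is the end of the copy of $H_{\kappa(i)}$. The tip of $H_i$ is a new facility, joined to the root by an edge of length $r_i$.
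\end{itemize}
The roots of these copies are the \emph{children} of the new root. The hard tree is $H=H_{i^*}$ with its path metric. It has $n$ clients, and its set of facilities is $\Phi$.
\end{definition}

Write $H(v)$ for the copy rooted at a client $v$. We call its tip and end the tip and end of $v$. The following facts are immediate by induction.
\begin{itemize}
\item $F_v$ is the set of neighbors of $v$.
\item If $v$ has level $i$, its tip and end are at distances $a_i$ and $b_i$ from $v$, and at distance $s_i$ from each other.
\item Every edge that leaves $H(v)$ joins the tip or the end of $v$ to a proper ancestor of $v$. In the substitutes case the only such edge joins the tip to the parent.
\end{itemize}

\subsection{Forests}

In the forest case, number the clients $1,\dots,n$ by nondecreasing level. If $\cov$ increases along this numbering, the next lemma says that no filter can improve the constant of Lemma~\ref{lem:forest}.

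\begin{lemma}
\label{lem:hardforest}
For every laminar family $\cL\subseteq2^\Phi$ there is a client $v$ such that no $L\in\cL$ and $z\ge v$ satisfy $F_z\subseteq L\subseteq B_v$.
\end{lemma}

\begin{proof}
Suppose that every $v$ has such a set $L_v$. We prove two statements by induction on $v$:
\begin{enumerate}
\item[(i)] $L_v$ contains no $F_z$ with $z>v$;
\item[(ii)] $L_v$ contains the tip and the end of $v$.
\end{enumerate}
For the root, (ii) contradicts Lemma~\ref{lem:growth}.

We first note a consequence of laminarity.
\begin{itemize}
\item[($*$)] If (i) and (ii) hold for a child $w$ of $z$, then every $L\in\cL$ that contains $F_z$ contains the end of $w$.
\end{itemize}
Indeed, $L$ and $L_w$ share the tip of $w$, and $L\not\subseteq L_w$ by (i). So $L_w\subseteq L$.

Let $v$ have level $j$, and suppose that $F_z\subseteq L_v$ for some $z>v$, of level $i\ge j$. Then $v$ is not the root; let $p$ be its parent. Put $\ell=\min(j-1,\kappa(i))$. The set $L_v$ contains two facilities at distance $r_z+s_\ell$ from $z$, reached through different edges at $z$. For $j=0$ these are two neighbors of $z$. For $j\ge1$ they are the ends of the two children of $z$ of level $\ell$, by ($*$). As $H$ is a tree, one of the two, say $f$, satisfies
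\[
d(v,f)=d(v,z)+r_z+s_\ell .
\]
The path from $v$ to $z$ leaves $H(v)$ after length $a_j=b_j$, and continues to a proper ancestor $p'$ of $v$. There are two possibilities.
\begin{itemize}
\item If $z$ is an ancestor of $v$, then $\kappa(i)\ge j$, so $\ell=j-1$. Also $r_z\ge r_p$ and $d(v,z)\ge a_j+r_z$.
\item Otherwise $H(z)$ is disjoint from $H(v)$ and does not contain $p'$. The path passes through $p'$ and later enters $H(z)$ at the tip or end of $z$. So $d(v,z)\ge a_j+2r_p+a_i$, and we apply \eqref{eq:span}.
\end{itemize}
Either way $d(v,f)\ge a_j+2r_p+s_{j-1}$, which exceeds $\alpha r_j$ by \eqref{eq:far}. This contradicts $L_v\subseteq B_v$ and proves (i).

By (i) and the choice of $L_v$, we have $F_v\subseteq L_v$. This is (ii) when $j=0$. When $j\ge1$, apply ($*$) to the two children of $v$ of level $\kappa(j)$.
\end{proof}

\subsection{Substitutes}

In the substitutes case the obstruction concerns a chain of families, each of which has the exchange property of the spanning sets of a matroid.

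\begin{lemma}
\label{lem:hardgs}
The clients can be numbered $1,\dots,n$ so that there is no chain $\cS_1\subseteq\dots\subseteq\cS_n\subseteq2^\Phi$ with the following properties for every $v$:\\
(a) $\cS_v$ contains every set that covers all of $v,\dots,n$.\\
(b) Every member of $\cS_v$ meets $B_v$.\\
(c) For $P,Q\in\cS_v$ and $f\in P\setminus Q$, there is $Y\subseteq Q\setminus P$ with $|Y|\le1$ and $(P\setminus\{f\})\cup Y\in\cS_v$.
\end{lemma}

\begin{proof}
We number the clients in the order in which the following process deletes them. Deletions do not change the metric. In round $j=1,\dots,i^*$, take each client $x$ of level $j$ in turn and perform two steps:
\begin{enumerate}
\item[(A)] delete the child of $x$ of level $\kappa(j)$;
\item[(B)] if $x$ has a parent, delete the sibling of $x$ of level $j-1$.
\end{enumerate}
Every client other than the root is deleted exactly once, and the root gets the number $n$.

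Call a surviving client a \emph{leaf} if it has no surviving child, and \emph{inner} otherwise. The children of $x$ of level below $\kappa(j)$ are deleted before round $j$, so step (A) makes $x$ a leaf. Only leaves are deleted. Throughout round $j$ the following hold.
\begin{itemize}
\item Leaves have level at most $j$, and inner clients have level at least $j$.
\item The surviving children of an inner client of level $i$ have level at least $\min(j-1,\kappa(i))$.
\item Every inner client has a child that is a leaf. This is because step (B) removes a leaf only after its sibling has become one.
\end{itemize}

\begin{claim}
\label{clm:ends}
If $w$ and $w'$ are distinct leaves at the same moment, then the end of $w'$ is not in $B_w$.
\end{claim}

To see this, let the round be $j$. Let $w,w'$ have levels $\ell,\ell'\le j$ and parents $p,p'$. If $p=p'$, then $\ell'\ge\ell-1$ by the second property, and the distance from $w$ to the end of $w'$ is $a_\ell+2r_p+s_{\ell'}$. If $p\ne p'$, the path passes through both parents. Its length is then at least $a_\ell+2r_p+2r_{p'}+s_{\ell'}$, and $2r_{p'}+s_{\ell'}\ge s_{j-1}$ by the second property and \eqref{eq:span}. In both cases the distance is at least $a_\ell+2r_p+s_{\ell-1}$, which exceeds $\alpha r_\ell$ by \eqref{eq:far}. This proves the claim.

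Now suppose that a chain exists. Let $\Lambda_v$ be the set of leaves when the survivors are $v,\dots,n$, and let $E_v$ be the set of their ends. By the third property, the tips of these leaves cover all survivors, so they form a member of $\cS_v$. Start from this member and apply (c) repeatedly towards any $Q\in\cS_v$. We obtain a subset $P\subseteq Q$ with $P\in\cS_v$ and $|P|\le|\Lambda_v|$. By (b) and the chain property, $P$ meets $B_w$ for every $w\in\Lambda_v$. Therefore:
\begin{itemize}
\item[($\dagger$)] If $Q\in\cS_v$, and for each $w\in\Lambda_v$ the set $Q\cap B_w$ contains nothing but the end of $w$, then $E_v\in\cS_v$.
\end{itemize}

We show by induction that $E_v\in\cS_v$. The set $\Lambda_1$ consists of the clients $w$ of level $0$, and by \eqref{eq:far} each such $B_w$ contains only the tip and the end of $w$. Removing all these tips from $\Phi$ leaves a set that covers every client. Applying ($\dagger$) to it gives $E_1\in\cS_1$.

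If $v$ is deleted in step (A), its parent becomes a leaf with the same end, so $E_{v+1}=E_v\in\cS_{v+1}$. If $v$ is deleted in step (B), then $\Lambda_{v+1}\subseteq\Lambda_v$. By Claim~\ref{clm:ends} we may apply ($\dagger$) at $v+1$ with $Q=E_v$.

Finally, $E_n$ consists of the end of the root, which lies outside $B_n$ by Lemma~\ref{lem:growth}. This contradicts (b).
\end{proof}

\section{Lower Bounds for Priority $\cF$-Supplier with Outliers}
\label{sec:lower}

\subsection{Hiding a Solution}

Fix an integer $K\ge1$, the factor by which an algorithm may exceed the number of outliers. Take the hard tree $H$ of either case with its numbering, and let $\phi=|\Phi|$. Choose powers of two $1=W_0<W_1<\dots<W_n$, where each $W_v$ is sufficiently large in terms of $W_{v-1}$, $n$, $\phi$ and $K$. All of these are constants.

For large $N$, the instance consists of $N$ copies of $H$, joined into a tree by edges longer than $\alpha r_{i^*}$. In every copy, client $v$ is replaced by $W_v$ identical clients. We set $m=|C|-4N$ and
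\[
\cF_0=\{S\subseteq F:\ \text{more than $4KN$ clients are not $\alpha$-covered by } S\}.
\]
This down-closed family consists of the sets that are useless to the algorithm.

The \emph{rank} of $X\subseteq\Phi$ is the largest $z$ with $F_z\subseteq X$, or $0$ if there is none. Take an alphabet $\Sigma$ of size $q=2^\phi W_n$, and assign a set $X_\sigma\subseteq\Phi$ to each symbol $\sigma$. Each nonempty set of rank $t$ gets exactly $W_n/W_t$ symbols, and the empty set gets the remaining ones, of which there are at least $W_n$. A uniformly random symbol thus gives any particular set of rank at most $t$ with probability at least
\[
\delta_t:=2^{-\phi}/W_t .
\]
For a word $y\in\Sigma^N$, let $S_y$ open $\Phi\setminus X_{y_i}$ in copy $i$. Call $y$ \emph{balanced} if no symbol occurs in it more than $2N/q$ times. Closing a set of rank $t$ leaves at most $W_1+\dots+W_t\le2W_t$ clients of its copy uncovered. A nonempty set of rank $t$ is closed in at most $2N\delta_t$ copies when $y$ is balanced, so it accounts for at most $4N/2^\phi$ outliers. Hence \emph{$S_y$ covers at least $m$ clients whenever $y$ is balanced}.

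The next two lemmas show that a query rarely prefers $S_y$ to all useless sets.

\begin{lemma}
\label{lem:hideforest}
In the forest case, given a laminar valuation $g$, we can compute in polynomial time a set $T\in\cF_0$, a set $I$ of at least $N/(4n\phi)$ copies, and sets $A_i\subsetneq\Sigma$ for $i\in I$ of a common size $\delta q\ge1$, such that
\[
g(S_y)>g(T)\quad\Longrightarrow\quad|\{i\in I: y_i\in A_i\}|<\delta|I|/2 .
\]
\end{lemma}

\begin{proof}
Let $g$ be given by $(\cL,\lambda)$. In each copy, apply Lemma~\ref{lem:hardforest} to the members of $\cL$ contained in that copy. At least $N/n$ copies yield the same client $v$.

Call a member of $\cL$ \emph{mixed} if it meets two or more copies. For each inclusion-minimal mixed member, draw an edge between two copies that it meets. These members are disjoint, so the graph has maximum degree at most $\phi$. Among the copies that yield $v$, greedily choose an independent set $I_0$ of size at least $N/(2n\phi)$.

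For $i\in I_0$, let $L_i$ be a heaviest nonempty member of $\cL$ contained in the set $B_v$ of copy $i$, and let $\lambda_i$ be its weight. If there is none, put $L_i=\emptyset$ and $\lambda_i=0$. By the choice of $v$, the rank of $L_i$ is less than $v$. So with $\delta=\delta_{v-1}$ we can pick a set $A_i$ of $\delta q$ symbols $\sigma$ with $X_\sigma=L_i$.

Let $J$ consist of the $\lfloor4KN/W_v\rfloor+1\le 8KN/W_v$ copies of $I_0$ with the smallest $\lambda_i$. Put $\lambda^*=\max_{i\in J}\lambda_i$ and $I=I_0\setminus J$. Since $W_v$ is large in terms of $W_{v-1}$, $n$, $\phi$ and $K$,
\[
|I|\ge N/(4n\phi)\qquad\text{and}\qquad\delta|I|/2\ge2\phi|J| .
\]
Let $T$ be $F$ with $B_v$ removed in every copy of $J$. Then $T\in\cF_0$, because $|J|W_v>4KN$.

The set $T$ meets every mixed member, since otherwise some edge would join two copies of $J$. A laminar family on $\phi$ elements has fewer than $2\phi$ nonempty members, so $g(F)-g(T)\le2\phi|J|\lambda^*$. On the other hand, each $i\in I$ with $y_i\in A_i$ contributes at least $\lambda_i\ge\lambda^*$ to $g(F)-g(S_y)$. If there are at least $\delta|I|/2$ such indices, then $g(S_y)\le g(T)$.
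\end{proof}

\begin{lemma}
\label{lem:hide}
There is a constant $\xi>0$ with the following property for all large $N$. Let $g$ be a laminar valuation in the forest case, or a substitutes valuation in the substitutes case. Then a uniformly random $y\in\Sigma^N$ has $g(S_y)>\max_{\cF_0}g$ with probability at most $e^{-\xi N}$.
\end{lemma}

\begin{proof}
The forest case follows from Lemma~\ref{lem:hideforest} and the Chernoff bound, with $\xi=1/(32n\phi q)$.

In the substitutes case, let $h(S)=g(F)-g(S)\ge0$ and $\theta=\min_{\cF_0}h$. Put
\[
M=2^\phi,\qquad\beta_v=\Big(\frac{\delta_{v-1}}{2\phi+2}\Big)^{M},\qquad\xi=\delta_n\beta_n/8 .
\]
Suppose that $h(S_y)<\theta$ with probability more than $e^{-\xi N}$. In particular $\theta>0$. We build a chain that Lemma~\ref{lem:hardgs} forbids, by making the same exchanges in many copies at once.

We maintain a family $\cS\subseteq2^\Phi$, initially empty, and a set $J$ of copies, initially all of them. Each $P\in\cS$ has a \emph{witness} $T_P\subseteq F$, which equals $P$ on every copy in $J$ and has $h(T_P)<2^{|\cS|}\theta$. In phase $v=1,\dots,n$ we apply the two steps below for as long as possible. Each step adds a new member to $\cS$ and keeps at least a $\delta_{v-1}/(2\phi+2)$ fraction of $J$. There are at most $M$ steps in total, so $|J|\ge\beta_vN$ throughout phase $v$.

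\emph{Step 1.} Suppose that some $P\notin\cS$ covers $v,\dots,n$. Then $\Phi\setminus P$ has rank less than $v$. By the Chernoff bound, $S_y$ equals $P$ on at least $\delta_{v-1}|J|/2$ copies of $J$, except with probability at most $e^{-\delta_{v-1}|J|/8}\le e^{-\xi N}$. So some such $y$ also has $h(S_y)<\theta$. Add $P$ with witness $S_y$, and restrict $J$ to these copies.

\emph{Step 2.} Suppose that $P,Q\in\cS$ and $f\in P\setminus Q$ violate property (c) for $\cS$. Let $U\subseteq T_P\setminus T_Q$ consist of the facility $f$ of each copy in $J$. Theorem~\ref{thm:murota} and $h\ge0$ give $Y\subseteq T_Q\setminus T_P$ with $|Y|\le|J|$ such that $T'=(T_P\setminus U)\cup Y$ satisfies
\[
h(T')\le h(T_P)+h(T_Q)<2^{|\cS|+1}\theta .
\]
At least half of the copies in $J$ contain at most one element of $Y$. Hence there is $Y_0\subseteq Q\setminus P$ with $|Y_0|\le1$ such that $T'$ equals $(P\setminus\{f\})\cup Y_0$ on at least $|J|/(2\phi+2)$ copies of $J$. This set is not in $\cS$, because (c) was violated. Add it with witness $T'$, and restrict $J$ to these copies.

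Let $\cS_v$ be the family at the end of phase $v$. These families form a chain with properties (a) and (c). So for some $v$, some $P\in\cS_v$ misses $B_v$. Take $J$ as it is at the end of that phase, and choose $2^M$ disjoint subsets $J_1,J_2,\dots$ of $J$, each of size $\lfloor\beta_vN/2^M\rfloor$. Let $T_t$ be $F$ with $B_v$ removed in every copy of $J_t$. Since $\beta_v$ depends only on $W_{v-1}$ and $\phi$, our choice of $W_v$ ensures $|J_t|W_v>4KN$. Thus $T_t\in\cF_0$.

The complements of the sets $T_t$ are disjoint, and every $T_t$ contains $T_P$. Submodularity and monotonicity of $g$ now give the contradiction
\[
2^M\theta\ \le\ \sum_t h(T_t)\ \le\ h\Big(\bigcap_t T_t\Big)\ \le\ h(T_P)\ <\ 2^M\theta .\qedhere
\]
\end{proof}

\subsection{Oracle Lower Bounds}

The last step is the usual hidden-set argument for oracle problems, as in \cite{JK82}.

\begin{theorem}
\label{thm:oracle}
Fix an integer $K\ge1$. Fix $1\le\alpha<7+4\sqrt3$ for forest oracles, or $1\le\alpha<9$ for substitutes oracles. For all large $N$ there are a tree metric on $\Theta(N)$ facilities and clients, radii, and a number $m$ with the following property. For every randomized algorithm that makes $2^{o(N)}$ queries, there are a down-closed family $\cF$ and an oracle for it such that:\\
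(a) some member of $\cF$ covers $m$ clients;\\
(b) the probability that the algorithm returns a member of $\cF$ that $\alpha$-covers all but at most $K(|C|-m)$ clients is at most $2^{-\Omega(N)}$.
\end{theorem}

\begin{proof}
Choose $y$ uniformly at random, and let $\cF=\cF_0\cup2^{S_y}$. For each valuation $g$, fix a maximizer $T(g)$ over $\cF_0$. The oracle returns $S_y$ if $g(S_y)>g(T(g))$, and $T(g)$ otherwise. This is a correct answer because $g$ is nondecreasing.

Fix the random bits of the algorithm, and run it up to its query bound with the answers $T(g)$. The queries of this run and its output $S$ do not depend on $y$. Append one more query, $g'(X)=|X\cap S|$, which is allowed in both cases. By Lemma~\ref{lem:hide} and a union bound, with probability $1-2^{-\Omega(N)}$ none of these queries has $g(S_y)>g(T(g))$.

In that event the real run also outputs $S$. If it succeeds, then $S\notin\cF_0$ and $S\subseteq S_y$. No member of the down-closed family $\cF_0$ contains $S$, so $g'(S_y)=|S|>g'(T(g'))$. This is a contradiction.

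So the success probability, averaged over $y$, is at most $2^{-\Omega(N)}$. A random word is balanced with probability $1-o(1)$. Hence some balanced $y$ satisfies both (a) and (b).
\end{proof}

\subsection{NP-Hardness}

Dobzinski and Vondr\'ak \cite{DV12} turned oracle lower bounds for submodular maximization into computational ones by drawing the hidden object from a list-decodable code. We use the same idea, with the following codes \cite{GS00,STV01}. For every fixed prime power $q$ and $\varepsilon>0$, there is a polynomial-time injective encoding of binary strings by $q$-ary words, whose length $N$ depends polynomially on the length of the string. Given any word, one can list in polynomial time all strings whose codewords agree with it in at least $(1/q+\varepsilon)N$ positions.

\begin{theorem}
\label{thm:np}
For every $1\le\alpha<7+4\sqrt3$ and integer $K\ge1$, there is a class of pairs $\cF\subseteq\cF'$ of down-closed families, each described by a Boolean formula, such that:\\
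(a) \pfso{} has a polynomial-time $(7+4\sqrt3)$-pseudo-approximation on this class, for all metrics and radii;\\
(b) an $\alpha$-pseudo-approximation is NP-hard, even on tree metrics and with $K$ times as many outliers allowed.
\end{theorem}

\begin{proof}
Use the forest case, and the code with $\varepsilon=1/(8n\phi q^2)$. Let $\psi$ be a CNF formula, padded so that $N$ is large. Call $y$ \emph{valid} if it encodes a satisfying assignment of $\psi$. Let $\cF$ consist of the empty set and all subsets of the sets $S_y$ with $y$ valid. Let $\cF'=\cF\cup\cF_0$.

For (a), it suffices by Theorem~\ref{thm:dichotomy} to solve the forest problem. Given $g$, compute $T$, $I$ and the sets $A_i$ of Lemma~\ref{lem:hideforest}. For each $1\le t\le(1-\delta)q$ and $\sigma\in\Sigma$, form the word that has the $t$-th symbol of $\Sigma\setminus A_i$ in each position $i\in I$, and $\sigma$ elsewhere.

Suppose that $g(S_y)>g(T)$. By averaging, for some $t$ these words agree with $y$ in at least
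\[
\frac{(1-\delta/2)|I|}{(1-\delta)q}\ \ge\ \frac{|I|}{q}+\frac{\delta|I|}{2q}\ \ge\ \frac{|I|}q+\varepsilon N
\]
positions of $I$. For some $\sigma$ they agree with $y$ in at least $(N-|I|)/q$ other positions. So list decoding at most $q^2$ words finds every valid $y$ with $g(S_y)>g(T)$. We return the best of $T$ and these sets $S_y$. It lies in $\cF'$ and has value at least $\max_\cF g$.

For (b), first list decode the $q$ constant words. This finds every assignment whose codeword is not balanced, and we accept $\psi$ if one of them satisfies it. Otherwise we run the pseudo-approximation on the $N$ copies of $H$. If $\psi$ is satisfiable, there is a balanced valid word, so the algorithm must return a member of $\cF'\setminus\cF_0$. If $\psi$ is unsatisfiable, then $\cF'=\cF_0$, and it cannot. This decides satisfiability.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For a general down-closed constraint, the best ratio is $7+4\sqrt3$ with a forest oracle and $9$ with a substitutes oracle. A better ratio for a knapsack or a matroid must therefore use more about the constraint than the ability to answer the corresponding queries.

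Theorem~\ref{thm:np} needs the relaxation $\cF'$, since we do not know how to optimize exactly over $\cF_0$. Is there a class with $\cF'=\cF$ that has a constant-factor approximation and is NP-hard to approximate below $7+4\sqrt3$? The $(1+3\sqrt3)$-approximation of \cite{CS24} opens a facility in the middle of each path, a step that relies on the cardinality constraint and so escapes our lower bounds. Is its ratio optimal among all choices of representatives and orientations of the contact DAG?

\begin{thebibliography}{BCCN21}

\bibitem[AVZ22]{AVZ22} G.~Anegg, L.~Vargas Koch, and R.~Zenklusen. Techniques for generalized colorful $k$-center problems. In \emph{ESA}, 2022. arXiv:2207.02609.

\bibitem[BCCN21]{BCCN21} T.~Bajpai, D.~Chakrabarty, C.~Chekuri, and M.~Negahbani. Revisiting priority $k$-center: Fairness and outliers. In \emph{ICALP}, 2021. arXiv:2103.03337.

\bibitem[BIPV19]{BIPV19} S.~Bandyapadhyay, T.~Inamdar, S.~Pai, and K.~Varadarajan. A constant approximation for colorful $k$-center. In \emph{ESA}, 2019. arXiv:1907.08906.

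\bibitem[CGK20]{CGK20} D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. \emph{ACM Transactions on Algorithms}, 16(4), 2020.

\bibitem[CN19]{CN19} D.~Chakrabarty and M.~Negahbani. Generalized center problems with outliers. \emph{ACM Transactions on Algorithms}, 15(3), 2019. arXiv:1805.02217.

\bibitem[CS24]{CS24} C.~Chekuri and J.~Song. Colorful priority $k$-supplier. arXiv:2406.14984, 2024.

\bibitem[DV12]{DV12} S.~Dobzinski and J.~Vondr\'ak. From query complexity to computational complexity. In \emph{STOC}, 2012.

\bibitem[GS00]{GS00} V.~Guruswami and M.~Sudan. List decoding algorithms for certain concatenated codes. In \emph{STOC}, 2000.

\bibitem[HS86]{HS86} D.~S.~Hochbaum and D.~B.~Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 33(3), 1986.

\bibitem[JK82]{JK82} P.~M.~Jensen and B.~Korte. Complexity of matroid property algorithms. \emph{SIAM Journal on Computing}, 11(1), 1982.

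\bibitem[Mur03]{Mur03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem[Mur18]{Mur18} K.~Murota. A stronger multiple exchange property for M$^\natural$-concave functions. \emph{Japan Journal of Industrial and Applied Mathematics}, 35, 2018. arXiv:1706.09222.

\bibitem[Ple87]{Ple87} J.~Plesn\'ik. A heuristic for the $p$-center problem in graphs. \emph{Discrete Applied Mathematics}, 17(3), 1987.

\bibitem[STV01]{STV01} M.~Sudan, L.~Trevisan, and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{Journal of Computer and System Sciences}, 62(2), 2001.

\end{thebibliography}

\end{document}
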